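# On the amount of symmetry required for all Bayes estimators to dominate the maximum likelihood estimator of a bounded multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X\sim N_p(\theta,I_p)$, $p\ge2$, where $\|\theta\|\le m$ and the loss is squared error. The Bayes estimators of all orthogonally invariant priors on the ball are known to dominate the maximum likelihood estimator up to a radius asymptotic to $\sqrt{p/3}$. We determine what remains of this universal dominance when the priors have less symmetry. For the priors invariant under a closed group $G$ of orthogonal matrices, the answer depends on the smallest Gaussian width $w$ of the orbit of a unit vector. Universal dominance holds for $m\le\frac14(w\sqrt p)^{1/2}$ and fails for $m>2(w\sqrt p)^{1/2}$. When $p\to\infty$ and $0<w=o(\sqrt p)$, the cutoff is asymptotic to $(w\sqrt p/2)^{1/2}$. For centrally symmetric priors, a sharp risk bound yields a necessary and sufficient condition for every $p\ge2$, with a cutoff asymptotic to $(p/2\pi)^{1/4}$. Finally, we find the asymptotic cutoff for mixtures of uniform priors on centered spheres spanning $k<p$ dimensions, whenever $k/p$ converges. For $k=p-1$ it is about $0.466\sqrt p$, against $0.577\sqrt p$ for $k=p$.

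*AMS subject classifications.* 62F10, 62F15, 62F30, 62C10, 62H12.

*Keywords and phrases*: Restricted parameters, universal dominance, maximum likelihood, Bayes estimators, invariant priors, Gaussian width, Stein's identity, Anderson's inequality.

## 1. Introduction

Consider an observable $X\sim N_p(\theta,I_p)$, $p\ge2$, whose mean is known to lie in the ball $\Theta(m)=\{\theta:\|\theta\|\le m\}$, $m>0$, with boundary $S_m$. Estimators are compared through the risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$, and the benchmark is $\delta_{\rm mle}(x)=(m\wedge\|x\|)\,x/\|x\|$. We write $\delta_\nu$ for the Bayes estimator of a prior $\nu$ on $\Theta(m)$. *Universal dominance* holds for a class of priors if every corresponding $\delta_\nu$ dominates $\delta_{\rm mle}$ on $\Theta(m)$. Our starting point is the following pair of results.

**(i)** Universal dominance holds for the orthogonally invariant priors when $m$ is at most a certain radius $c_1(p)$ (Marchand and Perron, 2001).

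**(ii)** This radius satisfies $c_1(p)\sim\sqrt{p/3}$, and the point mass at the origin shows that the constant cannot be increased (Fourdrinier and Marchand, 2010).

Related universal dominance results are available for univariate symmetric models (Marchand, Ouassou, Payandeh and Perron, 2008) and, with $X$ as the benchmark, for unknown variance (Kortbi and Marchand, 2012). They also assume orthogonal invariance of the prior.

Many priors in use are less symmetric. Sparsity priors are invariant under signed permutations, grouped priors under rotations within blocks, and priors on matrices under rotations of rows and columns. It is natural to ask how much symmetry (i) and (ii) require. To our knowledge this has not been studied. The earlier method, which conditions on $\|X\|$, does not apply, since $\delta_\nu(x)$ need not be collinear with $x$.

For a class $\mathcal C$ of priors, defined for each $m$, let $\underline c(\mathcal C)$ be the infimum of the radii at which universal dominance fails. Let $\overline c(\mathcal C)$ be the supremum of the radii at which it holds, or $0$ if there are none. We say that the *cutoff* is asymptotic to $c_p$ if both are. We answer the question by:

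**(A)** showing that, for the priors invariant under a closed subgroup $G$ of $O(p)$, both radii are of order $(w\sqrt p)^{1/2}$, where $w$ is the smallest Gaussian width of the orbit of a unit vector, and finding the exact constant when $0<w=o(\sqrt p)$ (Section 2);

**(B)** identifying a worst centrally symmetric prior, which gives a necessary and sufficient condition for all $m$ and $p\ge2$ (Section 3);

**(C)** finding the asymptotic cutoff for mixtures of uniform priors on lower-dimensional spheres, a family which runs from central symmetry to orthogonal invariance (Section 4).

Some consequences are listed below.

| Class of priors on $\Theta(m)$ | Cutoff as $p\to\infty$ |
|---|---|
| centrally symmetric | $(p/2\pi)^{1/4}$ |
| invariant under signed permutations | $(\frac12p\log p)^{1/4}$ |
| on $n\times n$ matrices, left and right orthogonally invariant ($p=n^2$) | $p^{3/8}$ |
| orthogonally invariant within each of two equal blocks | $0.424\ldots\sqrt p$ |
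| mixtures of uniform priors on centered spheres in hyperplanes | $0.466\ldots\sqrt p$ |
| orthogonally invariant (result (ii)) | $0.577\ldots\sqrt p$ |

The mechanism behind (A) is simple to describe. For $w\ll m\ll\sqrt p$, the risk of $\delta_{\rm mle}$ on $S_m$ is about $2m^2-2m^3/\sqrt p$. We show that the largest risk produced there by an invariant prior is about $2m^2-mw$.

Gaussian widths have been linked to estimation in the normal model by Zadik (2026), through Bayes risks, and by Pathak and Zhivotovskiy (2026), through projections. Chen (2023) bounds the risk of a univariate posterior mean under a wrong prior. Here we need bounds at each $\theta$, uniform over a class of priors and accurate in their second term.

## 2. Main results

### 2.1. Preliminary results

Let $Z\sim N_p(0,I_p)$, with first coordinate $Z_1$. Let $\chi_n(\lambda)$ denote the norm of an $n$-variate normal vector with identity covariance and mean of norm $\lambda$. Put $\chi_n=\chi_n(0)$ and $\mu_n=E\chi_n$. Recall that $\sqrt{n-1}\le\mu_n\le\sqrt n$, that $E\chi_n^{-1}=\mu_n/(n-1)$ for $n\ge2$, and that $E\chi_n^{-2}=1/(n-2)$ for $n\ge3$. The following facts hold in every dimension, including $p=1$.

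**Lemma 1.** *(a) (Stein, 1981) For Lipschitz $F:\mathbb R^p\to\mathbb R^p$, we have $E_\theta[(X-\theta)'F(X)]=E_\theta[\operatorname{div}F(X)]$.*

*(b) (Anderson, 1955) If $f$ is even and Lipschitz with convex sublevel sets, then $Ef(s\theta+Z)$ is nondecreasing in $s\ge0$, so that $\theta'E_\theta[\nabla f(X)]\ge0$. Also, $\chi_n(\lambda)$ is stochastically increasing in $\lambda$.*

*(c) (Bock, 1975) For bounded measurable $f$, we have $E_\theta[f(\|X\|)X]=E[f(\chi_{p+2}(\|\theta\|))]\,\theta$.*

Define $\varepsilon_p(m)$ by
$$R(\theta,\delta_{\rm mle})=m^2\{2-\varepsilon_p(m)\},\qquad\theta\in S_m .$$

**Lemma 2.** *(a) $R(\theta,\delta_{\rm mle})-\|\theta\|^2$ is a strictly decreasing function of $\|\theta\|$.*

*(b) The function $\varepsilon_p$ is continuous and nondecreasing, and*
$$\varepsilon_p(m)=E\Big(1-\frac{\chi_p^2(m)}{m^2}\Big)_++2E\Big(1\wedge\frac m{\chi_{p+2}(m)}\Big).\tag1$$

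*(c) We have $2m/\sqrt{2m^2+p+2}\le\varepsilon_p(m)\le3m/\sqrt p$.*

*(d) If $p\to\infty$ and $m/\sqrt p\to d\in[0,\infty)$, then $\varepsilon_p(m)\sim2m/\sqrt{p+m^2}$.*

**Proof.** **(a)** Write $\delta=\delta_{\rm mle}$, $r=\|X\|$ and $\theta=\lambda e$ with $\|e\|=1$. The Jacobian $J$ of $\delta$ at $X$ equals $I_p$ for $r<m$ and $(m/r)(I_p-XX'/r^2)$ for $r>m$. Hence $J\delta=X1_{\{r<m\}}$, and
$$\frac d{d\lambda}E_\theta\big[\|\delta\|^2-2\lambda e'\delta\big]=-2mE_\theta\Big[\frac{e'X}r1_{\{r>m\}}\Big]-2\lambda E_\theta[e'Je].$$
For $\lambda>0$, the first expectation on the right is nonnegative by Lemma 1(c), and the second is positive.

**(b)** Formula (1) follows by expanding the loss and applying Lemma 1(c). It implies continuity. Next, $2-\varepsilon_p(m)=E\|P(e+Z/m)-e\|^2$, where $P$ is the projection on the unit ball. For fixed $z$, the distance $\|P(e+sz)-e\|$ equals $s\|z\|$ until $e+sz$ leaves the ball. Thereafter it is the chord subtending the angle between $e$ and $e+sz$. It is therefore nondecreasing in $s\ge0$.

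**(c)** For the lower bound, use $1\wedge(m/y)\ge m/\sqrt{m^2+y^2}$ and Jensen's inequality in $y^2$. For the upper bound, the second term of (1) is at most $2m(E\chi_{p+2}^{-2})^{1/2}=2m/\sqrt p$. Since $(1-y^2)_+\le1/(2y)$ for $y>0$, the first term is at most $m\mu_p/\{2(p-1)\}\le m/\sqrt p$.

**(d)** For $d>0$, apply the law of large numbers and bounded convergence to (1). For $d=0$, the first term is at most $P(\chi_p\le m)\le m^2/(p-2)$, and the bounds just obtained show that the second is asymptotic to $2m/\sqrt p$. □

**Corollary 1.** *(a) If $R(\theta,\delta)\le\|\theta\|^2+m^2(1-\eta)$ on $\Theta(m)$ and $\varepsilon_p(m)\le\eta$, then $\delta$ dominates $\delta_{\rm mle}$.*

*(b) If $R(\theta,\delta)\ge m^2(2-\eta)$ for some $\theta\in S_m$ and $\varepsilon_p(m)>\eta$, then $\delta$ does not dominate $\delta_{\rm mle}$. In particular, $\delta\equiv0$ does not when $m^2>(p+2)/2$.*

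**Proof.** Part (a) follows from Lemma 2(a), the inequality between the risks being strict for $\|\theta\|<m$. Part (b) is immediate, with $\eta=1$ and Lemma 2(c) for the last claim. □

We turn to Bayes estimators. Given $\nu$, let $\tilde\nu$ be the probability measure proportional to $e^{-\|t\|^2/2}\nu(dt)$, and set
$$M(x)=\int e^{t'x}\,\tilde\nu(dt),\qquad\psi=\log M .$$
Then $\psi$ is convex and $\delta_\nu=\nabla\psi$ has norm at most $m$. The Hessian of $\psi$ is the posterior covariance matrix. Thus $\delta_\nu$ is Lipschitz and
$$\operatorname{div}\delta_\nu\le m^2-\|\delta_\nu\|^2,\tag2$$
with equality when $\nu$ is supported on $S_m$. For fixed $\theta$, put $q=E_\theta\|\delta_\nu\|^2/m^2$ and $b=\theta'E_\theta[\delta_\nu]$, so that
$$R(\theta,\delta_\nu)=\|\theta\|^2+m^2q-2b.\tag3$$

**Lemma 3.** *Suppose that $b\ge0$ and $E_\theta[X'\delta_\nu(X)]\ge f(q)$, where $f$ is nondecreasing and $f(q^*)=m^2(1-q^*)$. Then $R(\theta,\delta_\nu)\le\|\theta\|^2+m^2q^*$.*

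**Proof.** This is clear from (3) if $q\le q^*$. Otherwise, Lemma 1(a) and (2) give
$$m^2(1-q^*)\le f(q)\le E_\theta[X'\delta_\nu]\le b+m^2(1-q).$$
Hence $m^2q-2b\le m^2q-b\le m^2q^*$. □

### 2.2. Risk bounds for invariant priors

Let $G$ be a closed subgroup of $O(p)$, and let $\mathcal C_G$ be the class of $G$-invariant priors on $\Theta(m)$.

**Definition 1.** *With $H_v(x)=\max_{g\in G}x'gv$, the minimal orbit width of $G$ is*
$$w=w(G)=\min_{\|u\|=1}E\,H_u(Z).$$

We have $0\le w\le\mu_p$. Since $H_u(Z)\ge Z'u$, we have $w=0$ exactly when $G$ fixes a unit vector.

The next lemma is the main step. Its proof uses the cyclical monotonicity of gradients of convex functions (Rockafellar, 1966), with the competing coupling optimized over the group.

**Lemma 4.** *If $w>0$ and $\nu\in\mathcal C_G$, then for all $\theta\in\mathbb R^p$,*
$$b\ge0\qquad\text{and}\qquad E_\theta[X'\delta_\nu(X)]\ge w\,E_\theta\|\delta_\nu(X)\| .$$

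**Proof.** The Haar average of $g\theta$ is fixed by $G$, so it vanishes. By Jensen's inequality, every convex $G$-invariant function is therefore minimal at $0$.

Applied to $\Psi(\theta)=E\psi(\theta+Z)$, this gives $b=\theta'\nabla\Psi(\theta)\ge\Psi(\theta)-\Psi(0)\ge0$. Applied to $\theta\mapsto EH_v(\theta+Z)$, it gives
$$E_\theta H_v(X)\ge EH_v(Z)\ge w\|v\|\qquad\text{for all }v.\tag4$$

Since $\psi$ is convex and invariant, $\psi(z)=\psi(g^{-1}z)\ge\psi(x)+z'g\,\delta_\nu(x)-x'\delta_\nu(x)$ for all $x$, $z$ and $g$. Maximizing over $g$, we obtain
$$x'\delta_\nu(x)\ge H_{\delta_\nu(x)}(z)+\psi(x)-\psi(z).$$
Replace $x$ and $z$ by independent copies of $X$ and take expectations. The terms in $\psi$ cancel, and (4) completes the proof. □

**Theorem 1.** *(a) If $w>0$, then for all $\nu\in\mathcal C_G$ and $\theta\in\mathbb R^p$,*
$$R(\theta,\delta_\nu)\le\|\theta\|^2+\frac{m^3}{m+w}.$$

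*(b) For every $G$, there exist $\nu\in\mathcal C_G$ and $\theta\in S_m$ such that*
$$R(\theta,\delta_\nu)\ge2m^2-mw\Big(1+\frac{2m}{\mu_p}\Big).$$

**Proof.** **(a)** Since $\|\delta_\nu\|\le m$, we have $E_\theta\|\delta_\nu\|\ge mq$. By Lemma 4, Lemma 3 applies with $f(q)=wmq$ and $q^*=m/(m+w)$.

**(b)** Let $u$ attain the minimum in Definition 1, and let $\nu$ be the law of $mgu$ with $g$ Haar distributed. Then $\delta_\nu$ takes values in the convex hull of the orbit of $mu$. Equality holds in (2), so Lemma 1(a) gives
$$m^2(1-q)=E[Z'\delta_\nu(\theta+Z)]\le mw,\qquad\text{while}\qquad b\le mH_u(\theta).$$
By homogeneity, the mean of $H_u$ over $S_m$ is $mw/\mu_p$. Choose $\theta\in S_m$ at which $H_u$ does not exceed this mean, and apply (3). □

### 2.3. Risk comparisons and dominance results

**Theorem 2.** *(a) For all $p\ge2$ and all closed subgroups $G$ of $O(p)$, universal dominance holds for $\mathcal C_G$ if $m\le\frac14(w\sqrt p)^{1/2}$, and fails if $m>2(w\sqrt p)^{1/2}$.*

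*(b) Along any sequence of such groups with $p\to\infty$, $w>0$ and $w/\sqrt p\to0$,*
$$\underline c(\mathcal C_G)\sim\overline c(\mathcal C_G)\sim\Big(\frac{w\sqrt p}2\Big)^{1/2}.$$

**Proof.** By Theorem 1 and Corollary 1, universal dominance
$$\text{holds if }\ \varepsilon_p(m)\le\frac w{m+w},\qquad\text{and fails if }\ \varepsilon_p(m)>\frac wm\Big(1+\frac{2m}{\mu_p}\Big).\tag5$$

**(a)** Let $m\le\frac14(w\sqrt p)^{1/2}$. Then $w>0$, and $m\le\frac14\sqrt p$ because $w\le\sqrt p$. Hence $m(m+w)\le\frac5{16}w\sqrt p$, and Lemma 2(c) gives $\varepsilon_p(m)\le3m/\sqrt p\le w/(m+w)$.

Now let $m^2>4w\sqrt p$. If $m^2>(p+2)/2$, the point mass at $0$ fails by Corollary 1(b). Otherwise,
$$\varepsilon_p(m)\ge\frac{2m}{\sqrt{2(p+2)}}\ge\frac m{\sqrt p}>\frac{4w}m\qquad\text{and}\qquad\frac{2m}{\mu_p}\le\Big(\frac{2(p+2)}{p-1}\Big)^{1/2}<3 .$$
The second condition in (5) is thus met.

**(b)** By (a), it suffices to consider $m^2=\gamma w\sqrt p$ with $\gamma\in[\frac1{16},4]$. Uniformly in $\gamma$, we have $m/\sqrt p\to0$ and $w/m\to0$. Both bounds in (5) are then asymptotic to $w/m$, while $\varepsilon_p(m)\sim2m/\sqrt p=2\gamma w/m$ by Lemma 2(d). The transition therefore occurs at $\gamma=\frac12$. □

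### 2.4. Illustrations and implications

**Example 1.** *(Central symmetry and exchangeability)* For $G=\{\pm I_p\}$ we have $w=\sqrt{2/\pi}$, and the cutoff is asymptotic to $(p/2\pi)^{1/4}$. Permutation matrices fix $(1,\ldots,1)'$, so exchangeability alone gives universal dominance for no $m$.

In the next two examples, $H_u(z)=\sum_is_i(u)s_i(z)$, where $s_1\ge s_2\ge\cdots\ge0$ are the ordered absolute coordinates or the singular values. In both cases,
$$w=\min_jK_j/\sqrt j,\qquad K_j=E[s_1(Z)+\cdots+s_j(Z)].\tag6$$
Indeed, for a unit vector $u$, the sequence $s(u)$ is a nonnegative combination of the unit vectors $j^{-1/2}(1,\ldots,1,0,\ldots,0)$ having $j$ nonzero entries. The coefficients sum to at least $1$ by the triangle inequality.

**Example 2.** *(Signed permutations)* This class contains the uniform priors on centered $\ell_r$ balls inside $\Theta(m)$. It also contains priors with i.i.d. symmetric coordinates, such as spike and slab priors, conditioned on $\Theta(m)$.

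Let $a_n=E\max_{i\le n}|Z_i|\sim\sqrt{2\log n}$, so that $K_1=a_p$. For $j\ge4\log p$, we have $K_j/\sqrt j\ge\sqrt{2j/\pi}\ge\sqrt{2\log p}$. For smaller $j$, splitting the coordinates into $j$ groups gives $K_j\ge ja_{\lfloor p/j\rfloor}$. Thus $w\sim\sqrt{2\log p}$ by (6), and the cutoff is asymptotic to $(\frac12p\log p)^{1/4}$.

**Example 3.** *(Matrix means)* Let $\theta$ be an $n\times n$ matrix, with the Frobenius norm, and let $O(n)\times O(n)$ act on both sides. The quarter-circle law and the limit of the largest singular value (Bai and Silverstein, 2010) give $K_j\sim2j\sqrt n$ for fixed $j$, and $K_n/n\sim\frac8{3\pi}\sqrt n$. Since $K_j/j\ge K_n/n$ and $\frac8{3\pi}\sqrt6>2$, formula (6) yields $w\sim2\sqrt n$. The cutoff is asymptotic to $n^{3/4}=p^{3/8}$.

**Example 4.** *(Finite groups)* Green (2020, Theorem 1.8) proves the following, with an absolute constant $c_0>0$. For every finite group $G$ of $p\times p$ unitary matrices, there is a probability measure $\tau$ on the unit sphere of $\mathbb C^p$ such that
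$$\int\max_{g\in G}|\langle gv,z\rangle|^2\,\tau(dz)\le\frac{\|v\|^2}{1+c_0\log p}\qquad\text{for all }v.$$
Taking $v=Z$ and applying Fubini's theorem, we find a unit vector $z$ with $E\max_g|\langle gZ,z\rangle|^2\le p/(1+c_0\log p)$. Its real or imaginary part has norm at least $1/\sqrt2$. Hence $w^2\le2p/(1+c_0\log p)$ for every finite $G\subset O(p)$.

Consequently, Theorem 2(b) applies to every sequence of finite groups without a nonzero fixed vector. Moreover, **no finite group, however large, gives a cutoff of order $\sqrt p$**, since $\overline c(\mathcal C_G)=O(\sqrt p\,(\log p)^{-1/4})$ uniformly in $G$.

## 3. A necessary and sufficient condition for centrally symmetric priors

For $G=\{\pm I_p\}$, Theorem 1(a) can be replaced by a bound which is attained. Set
$$h(u)=u\tanh u,\qquad\bar h=E\,h(mZ_1)=m^2E\operatorname{sech}^2(mZ_1),$$
where the last equality is Lemma 1(a). We first build a weight for Stein's identity. It comes from the Ornstein–Uhlenbeck solution of the Stein equation (Barbour, 1990),
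$$\phi(u)=\int_0^1E\,h'\big(ru+m\sqrt{1-r^2}\,Z_1\big)\,dr .$$
This function is odd, smooth and bounded, with bounded derivatives.

**Lemma 5.** *For $u>0$, we have:*

*(a) $m^2\phi'(u)-u\phi(u)=\bar h-h(u)$;*

*(b) $\phi'(u)\le\phi(u)\coth u$;*

*(c) $0\le\phi(u)\le\tanh u$.*

**Proof.** **(a)** Put $Y_r=ru+m\sqrt{1-r^2}\,Z_1$. Lemma 1(a) gives
$$\frac d{dr}Eh(Y_r)=uEh'(Y_r)-m^2rEh''(Y_r),\qquad0<r<1.$$
Now integrate over $r$.

**(b)** The function $\ell(y)=h'(y)/y=y^{-1}\tanh y+\operatorname{sech}^2y$ is positive, bounded and decreasing on $(0,\infty)$. Lemma 1(c), in dimension one, gives
$$\frac{\phi(u)}u=\int_0^1r\,E\,\ell\big(\sigma_r\,\chi_3(ru/\sigma_r)\big)\,dr,\qquad\sigma_r=m\sqrt{1-r^2}.$$
This is positive, and it is nonincreasing in $u$ by Lemma 1(b). Hence $\phi'(u)\le\phi(u)/u\le\phi(u)\coth u$.

**(c)** Positivity has just been shown. By (a), the function $\{\tanh u-\phi(u)\}e^{-u^2/2m^2}$ has derivative $\{\operatorname{sech}^2u-\bar h/m^2\}e^{-u^2/2m^2}$. This derivative changes sign once, from $+$ to $-$. The function vanishes at $0$ and at infinity, so it is nonnegative. □

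**Theorem 3.** *For every centrally symmetric prior $\nu$ on $\Theta(m)$ and every $\theta\in\mathbb R^p$,*
$$R(\theta,\delta_\nu)\le\|\theta\|^2+m^2E\tanh^2(mZ_1).$$
*Equality holds for the uniform prior on $\{mu,-mu\}$, where $u$ is any unit vector orthogonal to $\theta$.*

**Proof.** For the two-point prior, $\delta_\nu(x)=m\tanh(mu'x)\,u$, which gives the equality. The inequality is trivial for the point mass at $0$, which we now exclude. Write $\delta=\delta_\nu$.

By symmetry, $M(x)=\int\cosh(t'x)\,\tilde\nu(dt)\ge1$. Define $U=\operatorname{arccosh}M$. This function is positive and smooth outside a proper subspace, and there $\delta=\tanh(U)\nabla U$. We use three observations, proven below.

**(I)** $\|\delta\|\le m\tanh U$. In particular, $U$ is Lipschitz.

**(II)** $x'\delta(x)\ge h(U(x))$.

**(III)** With $\Omega(u)=1-\phi(u)\coth u$, we have $E_\theta[\Omega(U)\,\theta'\delta]\le2b$.

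The weight $\Omega$ extends smoothly to $u=0$, has a bounded derivative, and takes values in $[0,1]$ by Lemma 5(c). Lemma 1(a), applied to the Lipschitz field $\Omega(U)\delta$, gives
$$E_\theta[\Omega(U)X'\delta]-E_\theta[\Omega(U)\theta'\delta]=E_\theta\big[\Omega(U)\operatorname{div}\delta+\Omega'(U)\coth(U)\|\delta\|^2\big].$$
Bound the left side from below by (II) and (III), and the right side from above by (2). Adding $E_\theta\|\delta\|^2$ to both sides and using (3), we obtain
$$R(\theta,\delta)-\|\theta\|^2\le E_\theta\big[\Lambda(U)\|\delta\|^2+\Omega(U)\{m^2-h(U)\}\big],\tag7$$
where
$$\Lambda(u)=1-\Omega(u)+\Omega'(u)\coth u=\coth^2u\;\{\phi(u)\coth u-\phi'(u)\}.$$
By Lemma 5(b), $\Lambda\ge0$. So (I) shows that, when $U=u$, the integrand in (7) is at most
$$m^2(\phi\coth u-\phi')+(1-\phi\coth u)(m^2-u\tanh u)=m^2-h(u)-(m^2\phi'-u\phi).$$
By Lemma 5(a), this equals the constant $m^2-\bar h=m^2E\tanh^2(mZ_1)$, as required.

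*Proof of (I).* The map $\xi\mapsto\sqrt{\xi^2-1}$ is concave on $[1,\infty)$. Hence
$$\|\nabla M(x)\|\le m\int|\sinh(t'x)|\,\tilde\nu(dt)\le m\sqrt{M^2(x)-1}=m\sinh U(x).$$
Divide by $M=\cosh U$.

*Proof of (II).* For $y>0$, the quantity $y\sinh y$ is a convex function of $\cosh y$, since its derivative with respect to $\cosh y$ is the increasing function $1+y\coth y$. Hence
$$x'\nabla M(x)=\int t'x\,\sinh(t'x)\,\tilde\nu(dt)\ge U(x)\sinh U(x).$$
Divide by $M$.

*Proof of (III).* Let $\Gamma(u)=\int_0^u\{2-\Omega(v)\}\tanh v\,dv$, an increasing function. Then $\Gamma(U)$ is even and Lipschitz, and its sublevel sets are those of the convex function $M$. Its gradient is $\{2-\Omega(U)\}\delta$ almost everywhere, so Lemma 1(b) applies. □

**Corollary 2.** *For $p\ge2$, the Bayes estimators of all centrally symmetric priors on $\Theta(m)$ dominate $\delta_{\rm mle}$ if and only if $m\le c^*(p)$, where $c^*(p)$ is the unique positive solution of*
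$$E\operatorname{sech}^2(mZ_1)=\varepsilon_p(m).$$
*Moreover, $c^*(p)\sim(p/2\pi)^{1/4}$. The same equivalence holds for $\mathcal C_G$ whenever $G$ contains $-I_p$ and leaves a line invariant.*

**Proof.** By Theorem 3 and Corollary 1, universal dominance is equivalent to $\varepsilon_p(m)\le E\operatorname{sech}^2(mZ_1)$. The right side decreases strictly and continuously from $1$ to $0$. By Lemma 2, the left side is continuous, positive and nondecreasing, and tends to $0$ with $m$. This gives the equivalence, and Example 1 gives the asymptotics. For $G$ as stated, $\mathcal C_G$ consists of centrally symmetric priors and contains the two-point prior on the invariant line. □

**Remark 1.** The last statement covers priors invariant under all sign changes, as well as priors that are both exchangeable and centrally symmetric. Neither restriction gains anything over central symmetry, whereas combining sign changes with permutations does (Example 2).

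**Remark 2.** Theorem 3 also shows that, for $p\ge2$, the Bayes estimators of all centrally symmetric priors dominate $X$ if and only if $m^2\{1+E\tanh^2(mZ_1)\}\le p$. This cutoff is asymptotic to $\sqrt{p/2}$. The drop to order $p^{1/4}$ is thus due to the choice of $\delta_{\rm mle}$ as the benchmark.

## 4. Mixtures of uniform priors on lower-dimensional spheres

Let $\mathcal S_k$ be the class of mixtures of uniform distributions on spheres $\{t\in V:\|t\|=a\}$, where $V$ ranges over the $k$-dimensional subspaces and $0\le a\le m$. Then $\mathcal S_1\supset\cdots\supset\mathcal S_p$. The first class consists of all centrally symmetric priors, and the last of all orthogonally invariant priors.

Let $\Phi(y)$ be the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^k$. Its logarithm is convex, and for $y>0$ its derivative is the Bessel ratio $\rho=I_{k/2}/I_{k/2-1}\in(0,1)$. We use two known facts, recalled as Lemmas 2(a) and 6 in Fourdrinier and Marchand (2010). The first is
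$$0\le\rho'(y)=1-(k-1)\rho(y)/y-\rho^2(y).\tag8$$
The second, due to Marchand and Perron (2002), is that for $c>0$ and $k\to\infty$,
$$\rho(c\sqrt k\,\chi_k)\to\frac{2c}{1+\sqrt{1+4c^2}}\quad\text{in probability.}\tag9$$

**Lemma 6.** *(a) For $\nu\in\mathcal S_k$ and $\theta\in\mathbb R^p$, we have $R(\theta,\delta_\nu)\le\|\theta\|^2+m^2(1-\eta)$ with $\eta=\mu_k/(m+\mu_k)$. For $k\ge2$, this also holds with $\eta$ the root in $(0,1)$ of $m^2\eta^2=(k-1)(1-\eta)$.*

*(b) Let $k<p$, let $\nu$ be uniform on $S_m\cap V$ with $\dim V=k$, and let $\theta\in S_m$ be orthogonal to $V$. Then $R(\theta,\delta_\nu)=m^2(2-\eta)$ with $\eta=1-E\rho^2(m\chi_k)\le\mu_k/m$.*

**Proof.** **(a)** Since $\psi$ is even and convex, $b\ge0$ by Lemma 1(b). Let $P_V$ be the projection on $V$, put $y(x)=a\|P_Vx\|$, and let $\langle\cdot\rangle_x$ denote posterior expectation over $(a,V)$. The function $M(x)$ is a mixture of the functions $\Phi(y(x))$. Differentiating it gives
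$$\|\delta_\nu(x)\|\le\langle a\rho(y(x))\rangle_x,\qquad x'\delta_\nu(x)=\langle y(x)\rho(y(x))\rangle_x.\tag{10}$$
By Jensen's inequality and the convexity of $\log\Phi$,
$$\psi(z)-\psi(x)=\log\Big\langle\frac{\Phi(y(z))}{\Phi(y(x))}\Big\rangle_x\ge\big\langle\rho(y(x))\{y(z)-y(x)\}\big\rangle_x=\big\langle a\rho(y(x))\|P_Vz\|\big\rangle_x-x'\delta_\nu(x).$$
Replace $x$ and $z$ by independent copies of $X$. Since $E_\theta\|P_VX\|\ge\mu_k$ for each fixed $V$, we obtain
$$E_\theta[X'\delta_\nu]\ge\mu_kE_\theta\|\delta_\nu\|\ge\mu_kmq .$$
Lemma 3 gives the first bound.

For the second, (8) implies $y\rho(y)\ge f(\rho^2(y))$, where $f(s)=(k-1)s/(1-s)$ is increasing and convex on $[0,1)$. By (10), $q\le E_\theta\langle\rho^2(y(X))\rangle_X<1$. Jensen's inequality and (10) then give $E_\theta[X'\delta_\nu]\ge f(q)$, and Lemma 3 applies with $q^*=1-\eta$.

**(b)** Here $\delta_\nu$ takes values in $V$ and has norm $m\rho(m\|P_VX\|)$, where $\|P_VX\|$ is distributed as $\chi_k$. This gives the risk. Equality in (2) and Lemma 1(a) give $m^2\eta=E[m\chi_k\,\rho(m\chi_k)]\le m\mu_k$. □

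**Theorem 4.** *Let $p\to\infty$, with $1\le k\le p-1$ and $k/p\to\kappa$.*

*(a) If $\kappa=0$, the cutoff for $\mathcal S_k$ is asymptotic to $(\mu_k\sqrt p/2)^{1/2}$.*

*(b) If $0<\kappa\le1$, it is asymptotic to $d(\kappa)\sqrt p$, where $d(\kappa)$ is the unique solution in $(0,1/\sqrt3)$ of*
$$\kappa=\frac{4d^4}{1+d^2-2d\sqrt{1+d^2}}.\tag{11}$$

**Proof.** Each expression for $\eta$ in Lemma 6 decreases in $m$, and $\varepsilon_p$ is nondecreasing. So, in Corollary 1, the sufficient condition at one radius carries over to all smaller radii, and the condition for failure carries over to all larger ones.

**(a)** Take $m^2=\gamma\mu_k\sqrt p$ with $\gamma>0$ fixed. Then $\mu_k/(m+\mu_k)\sim\mu_k/m$, while $\varepsilon_p(m)\sim2\gamma\mu_k/m$ by Lemma 2(d). For large $p$, universal dominance therefore holds if $\gamma<\frac12$ and fails if $\gamma>\frac12$.

**(b)** Take $m=d\sqrt p$ with $d>0$ fixed. The second value of $\eta$ in Lemma 6(a) converges to the root $\eta_\kappa(d)\in(0,1)$ of
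$$d^2\eta^2=\kappa(1-\eta).$$
So does the value in Lemma 6(b), by (9) with $c=d/\sqrt\kappa$ and the monotonicity and boundedness of $\rho$. Meanwhile, $\varepsilon_p(m)\to2d/\sqrt{1+d^2}$.

As $d$ increases from $0$, $\eta_\kappa(d)$ decreases strictly from $1$, and $2d/\sqrt{1+d^2}$ increases strictly from $0$, reaching $1$ at $d=1/\sqrt3$. They cross exactly once, and equating them gives (11). For large $p$, universal dominance holds below the crossing and fails above it. □

The function $d(\cdot)$ is increasing, with $d(\frac12)\approx0.424$ and $d(1)\approx0.466$. Comparison with (ii) shows that the constant jumps from $0.466$ to $0.577$ between $\mathcal S_{p-1}$ and $\mathcal S_p$.

**Corollary 3.** *(a) The conclusions of Theorem 4 hold for $\mathcal C_G$ when $G=O(k_1)\times\cdots\times O(k_n)$, with $n\ge2$, $\sum_ik_i=p$ and $k=\min_ik_i$.*

*(b) Along any sequence of closed groups $G\subset O(p)$, $p\to\infty$, each leaving a nonzero proper subspace invariant, we have $\limsup\overline c(\mathcal C_G)/\sqrt p\le d(\frac12)$. Two equal blocks attain this bound.*

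**Proof.** **(a)** An invariant prior is a mixture of products of uniform distributions on spheres, with radii $a_1,\ldots,a_n$. Such a product is the law of $(a_1A_1S,\ldots,a_nA_nS)$. Here the $A_i$ are independent uniform $k_i\times k$ matrices with orthonormal columns, and $S$ is independent and uniform on the unit sphere of $\mathbb R^k$. Conditioning on the $A_i$ shows that $\mathcal C_G\subset\mathcal S_k$. Conversely, the prior of Lemma 6(b), placed on a smallest block, belongs to $\mathcal C_G$.

**(b)** Passing to the orthogonal complement if necessary, $G$ has an invariant subspace $V$ of dimension $1\le k\le p/2$. The prior of Lemma 6(b) then belongs to $\mathcal C_G$. Apply the failure half of the proof of Theorem 4 along subsequences on which $k/p$ converges. The last claim follows from (a). □

**Remark 3.** For $2\le k<p$, the proof of Theorem 4 shows that the uniform prior on a single $k$-dimensional section of $S_m$ determines the cutoff asymptotically. We have not shown that it does so exactly, as it does for $k=1$. Likewise, for a general group with $w$ of order $\sqrt p$, we determine the cutoff only within the constants of Theorem 2(a).
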